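# How Many Centers Does an Approximate Pareto Set of $k$-Clusterings Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Arutyunova et al. (NeurIPS 2024) compute approximate Pareto sets for pairs of $k$-clustering objectives, each with its own metric. We ask how far such sets can be compressed: how many distinct points must their clusterings use as centers?

For two objectives the answer is about $k^{3/2}$. We construct instances that need $\Omega(k^{3/2})$ centers for any prescribed approximation factor. For two $k$-center objectives in arbitrary metrics, $O_\epsilon(k^{3/2})$ centers suffice for factor $1+\epsilon$. With an extra factor $\log n$, the same holds for all pairs among $k$-center, $k$-median, $k$-means and $k$-min sum radii.

For any fixed number $m$ of $k$-center objectives and any fixed factor above $3$, we determine the worst-case number of centers up to polylogarithmic factors in $k$. It is $k^{\rho_m}$, where $\rho_2=3/2$, $\rho_3=8/5$, $\rho_4=7/4$, $\rho_5=55/31$, and $\rho_m<2$ for all $m$. The same exponents govern the space needed to approximate the $k$-center Pareto front of a stream of Euclidean points in fixed dimension. Our lower bounds use instances of superpolynomial spread, which is unavoidable.

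## 1 Introduction

A $k$-clustering summarizes a data set by $k$ representatives. When two objectives conflict, for example geographic compactness and similarity of measurements, no single summary is adequate. Arutyunova, Eube, Röglin, Schmidt, Sturm and Wargalla [3] therefore compute a whole family of clusterings that approximates every trade-off. For two $k$-center objectives on $n$ points, they sweep along the Pareto front and repair the set of centers after each step. This gives a $2$-approximate Pareto set in time $O(n^3)$ [3, Cor. 37]. They also show that a $2$-approximate Pareto set with $O(n)$ solutions exists [3, Cor. 40].

A natural way to improve on this is to select a few representatives once and to build every trade-off from them. One might hope that $O(k)$ or $O(k\log k)$ points suffice, at least for a large approximation factor. They do not.

**Example 1.** *Let $3\le L\le u$, $k\ge 2u^2$ and $\Gamma>\alpha\geq 1$. Take $L$ blocks, each a $u\times u$ array of points with its own rows and columns. For distinct points in blocks $i$ and $i'$ define two ultrametrics by*

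$$d_1=\begin{cases}\Gamma^{-L-1}&\text{same row,}\\ \Gamma^{-\min(i,i')}&\text{otherwise,}\end{cases}\qquad d_2=\begin{cases}\Gamma^{-L-1}&\text{same column,}\\ \Gamma^{\max(i,i')-L-1}&\text{otherwise.}\end{cases}$$

*Fix $i$. Cluster the blocks before $i$ by rows, block $i$ into singletons, and the blocks after $i$ by columns. This uses $u^2+(L-1)u\le k$ clusters and has radii at most $(\Gamma^{-i-1},\Gamma^{i-L-2})$.*

*Between a point of block $i$ and any other point we have $d_1\ge\Gamma^{-i}$ or $d_2\ge\Gamma^{i-L-1}$. So every $\alpha$-approximation of this clustering uses all of block $i$ as centers. An $\alpha$-approximate Pareto set therefore uses all $Lu^2$ points. For $L=u$ and $k=2u^2$ these are $(k/2)^{3/2}$ centers.*

We show that this example is asymptotically the worst for two $k$-center objectives, and we find the right exponent for every fixed number of them.

**Objectives** Let $\mathcal P$ be a set of $n>k\geq 2$ points with metrics $d_1,\dots,d_m$. A *solution* consists of a set $C\subseteq\mathcal P$ of at most $k$ centers and one assignment $\sigma\colon\mathcal P\to C$, used for all metrics. The $j$-th objective $f_j$ is one of the following.

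- **$k$-center:** $\mathsf{rad}=\max_p d_j(p,\sigma(p))$
- **$k$-median:** $\mathsf{med}=\sum_p d_j(p,\sigma(p))$
- **$k$-means:** $\mathsf{mean}=\sum_p d_j(p,\sigma(p))^2$
- **$k$-min sum radii:** $\mathsf{msr}=\sum_{c\in C}\max_{p\in\sigma^{-1}(c)}d_j(p,c)$, where an empty cluster contributes $0$

We omit $k$-diameter and $k$-separation, the other two objectives of [3], because they do not depend on centers. The *spread* of a metric is the ratio of its largest to its smallest positive distance.

**Pareto Sets and Pools** A solution *$\alpha$-approximates* another if it is at most $\alpha$ times as costly in every objective. A family $\mathcal F'$ $\alpha$-approximates a family $\mathcal F$ if every member of $\mathcal F$ is $\alpha$-approximated by a member of $\mathcal F'$. An *$\alpha$-approximate Pareto set* is a family that $\alpha$-approximates all solutions, or equivalently all Pareto-optimal ones. The *pool* of a family is the union of its center sets.

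Requiring exactly $k$ nonempty clusters would enlarge a pool by at most $k$. One assigns each center to itself and adds singleton clusters from a fixed set of $k$ points.

**Related work on Pareto sets** Papadimitriou and Yannakakis [11] showed that approximate Pareto sets of polynomial size exist for any fixed number of objectives. Alamdari and Shmoys [2] approximate the trade-off between $k$-center and $k$-median in one metric. Taziki and Vakilian [13] study the sum of radii under a radius bound. The closest work is [3], whose model we use. These papers bound approximation factors or numbers of solutions. We know of no earlier superlinear lower bound on the pool.

**Related work on data reduction** For one $k$-center objective, small representative subsets come from the farthest-first traversal of Gonzalez [6] or, in fixed dimension, from grids [1]. See Filtser et al. [5] for recent constructions. In a stream, $O_\epsilon(k)$ stored points suffice for factor $2+\epsilon$ [10].

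With $m$ metrics one can intersect $m$ optimal single-objective clusterings and keep one point per cell. This gives a $3$-approximate Pareto set with a pool of $k^m$ points. Har-Peled [7] obtains a bound of the same product type for moving points. The product bound is the best earlier bound independent of $n$ that we know, and we lower its exponent from $m$ to less than $2$.

## 2 Results

Define

$$\rho_1=1,\qquad \rho_m=1+\max_{a+b=m,\ a,b\ge1}\Big(\frac1{\rho_a}+\frac1{\rho_b}\Big)^{-1}.$$

Then $\rho_m\le 2-1/m$, with equality when $m$ is a power of two (Observation 8).

Table 1: The exponent of $k$ in the pool size, for $m$ $k$-center objectives and a fixed factor above $3$.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 8 |
|---|---|---|---|---|---|---|---|
| product bound | 1 | 2 | 3 | 4 | 5 | 6 | 8 |
| tight exponent $\rho_m$ | 1 | 3/2 | 8/5 | 7/4 | 55/31 | 47/26 | 15/8 |

### 2.1 The lower bound

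**Theorem 2.** *Fix $m\ge2$. For every sufficiently large $k$ and every $\alpha\ge1$ there is a set $\mathcal P\subset\mathbb R^m$, with $d_j(x,y)=|x_j-y_j|$, on which every $\alpha$-approximate Pareto set has a pool of size $\Omega(k^{\rho_m})$. This holds for all $f_1,\dots,f_m\in\{\mathsf{rad},\mathsf{med},\mathsf{mean},\mathsf{msr}\}$, and the hidden constant depends only on $m$. It remains true if the approximating solutions may use more than $k$ centers and place them anywhere in $\mathbb R^m$.*

Large spread is necessary. If all spreads are at most $\Delta\ge2$ and $\alpha>1$ is fixed, rounding the radii leaves $O(\log^{m-1}\Delta)$ $k$-center solutions.

**Techniques.** We apply Example 1 recursively. The metrics are split into two groups. The rows of each block form a hard instance for the first group, and the columns form a hard instance for the second. The proof is in Section A.

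### 2.2 Two objectives

The matching upper bound is a post-processing step that applies to the output of any algorithm.

**Theorem 3.** *Let $m=2$, $f_1,f_2\in\{\mathsf{rad},\mathsf{med},\mathsf{mean},\mathsf{msr}\}$ and $0<\epsilon\le1$. Given a family of solutions, we can compute in polynomial time a family that $(1+\epsilon)$-approximates it and has a pool of size*

$$O\big(k^{3/2}\epsilon^{-1}\log(2w/\epsilon)\big).$$

*Here $w=1$ if both objectives are $\mathsf{rad}$, $w=n$ if one of them is $\mathsf{med}$ or $\mathsf{mean}$, and $w=k$ otherwise.*

**Corollary 4.** *Consider two $k$-center objectives.*

1. *For fixed $\epsilon>0$, a $(2+\epsilon)$-approximate Pareto set with a pool of size $O(k^{3/2})$ can be computed in polynomial time.*
2. *Fix $\alpha>1$, and let $k\ge18$ and $\Delta\ge(2\alpha)^3$. Over instances with both spreads at most $\Delta$, the smallest pool of an $\alpha$-approximate Pareto set has worst-case size $\Theta(k\min\{\sqrt k,\log\Delta\})$.*

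**Techniques.** Along the front, a net for $d_1$ shrinks while a net for $d_2$ grows. We cut the front into $O(\sqrt k)$ batches, in each of which both nets change by at most $\sqrt k$ points. A batch is served by the centers of its first and last solution, together with $O(\sqrt k\cdot\sqrt k)$ points where the two changes meet. See Section B.1.

### 2.3 Any fixed number of $k$-center objectives

**Theorem 5.** *Fix $m$ and $\epsilon>0$, and let all objectives be $\mathsf{rad}$. Given a family of solutions, we can compute in polynomial time a family that $(3+\epsilon)$-approximates it and has a pool of size $O(k^{\rho_m}\log^{5m}k)$. In particular, a $(3+\epsilon)$-approximate Pareto set with such a pool always exists.*

Running the threshold algorithm of Hochbaum and Shmoys [8] on all $O(n^{2m})$ vectors of distances gives a $2$-approximate Pareto set, as in [3, Sec. B.1]. So factor $6+\epsilon$ with this pool size is achievable in polynomial time.

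For $m\ge4$ the factor in Theorem 5 cannot be lowered below $2$.

**Proposition 6.** *For $m\ge4$ $k$-center objectives there are instances on which every $\alpha$-approximate Pareto set with $\alpha<2$ has a pool of size at least $\binom{k+m-3}{m-2}$.*

We do not determine the exponent for factors in $[2,3]$ when $m\ge4$, for factors in $(1,3]$ when $m=3$, or for the sum-type objectives when $m\ge3$.

**Techniques.** The pool is built greedily. The analysis recovers the structure of the lower bound inside an arbitrary instance. We find two solutions whose clusters act as the rows and columns of a large part of the pool. Points in one column are distinguished by one group of metrics, and points in one row by a disjoint group. This allows induction on $m$.

The choice of the two solutions is a Ramsey argument in the spirit of the box-covering theorem of Bárány and Lehel [4]. A preparatory step adapts the idea of heavy paths [12]. See Section B.2.

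## 3 Application: Pareto Fronts of Data Streams

Suppose the points arrive in a stream. Each has $m$ blocks of $D$ real coordinates, $d_j$ is the Euclidean distance in block $j$, and all objectives are $\mathsf{rad}$. Here points may coincide in some or all blocks.

An *$\alpha$-approximate front* is a list of vectors with two properties. Every listed vector bounds the radii of some solution from above, and for every solution with radius vector $R$ some listed vector is at most $\alpha R$.

**Theorem 7.** *Fix $m\ge2$, $D\ge1$ and $\alpha>1$.*

1. *A deterministic one-pass algorithm can maintain $O(k^{\rho_m}\log^{5m}k)$ input points that determine an $\alpha$-approximate front, together with centers for each listed vector.*
2. *Every randomized one-pass algorithm that outputs an $\alpha$-approximate front with probability at least $2/3$ uses $\Omega(k^{\rho_m})$ bits. This holds even if it reports no centers and all coordinates are floating-point numbers with $O(\log k)$ bits.*

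So a second metric costs a factor of about $\sqrt k$ in space, however the data is encoded. Part 1 is a statement about storage, since the front is extracted by exhaustive search. The proof is in Section C.

# Supplementary Material

We write $[m]=\{1,\dots,m\}$. For a vector $r$ and $J\subseteq[m]$, points $x,y$ are *$r$-close on $J$* if $d_j(x,y)\le r_j$ for all $j\in J$. A set is *$r$-small on $J$* if its points are pairwise $r$-close on $J$. Let $\theta_J(Y,r)$ be the least number of such sets that partition $Y$. We omit $J$ when $J=[m]$.

Put $g_j=\sqrt{f_j}$ if $f_j=\mathsf{mean}$, and $g_j=f_j$ otherwise. A solution with $d_j$-radius $\mathsf{rad}_j$ satisfies

$$\mathsf{rad}_j\le g_j\le n\cdot\mathsf{rad}_j. \tag{1}$$

## A Theoretical Part: Lower Bounds

### A.1 The recursive construction

**Observation 8.** *The sequence $\rho_m$ is nondecreasing, and $\rho_m\le2-1/m$ with equality for powers of two.*

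*Proof.* We use induction. For monotonicity, note that $\rho_2\ge\rho_1$, and replace an optimal split $(a,b)$ of $m$ by the split $(a,b+1)$ of $m+1$. For the bound, the inequality between harmonic and arithmetic means gives

$$\Big(\frac1{\rho_a}+\frac1{\rho_b}\Big)^{-1}\le\frac{\rho_a+\rho_b}4\le1-\frac14\Big(\frac1a+\frac1b\Big)\le1-\frac1m.$$

Equality holds throughout if $a=b$ is a power of two. $\square$

**Definition 9.** *Let $X\subset\mathbb N^m$ be finite and $s\in X$. The* view *of $x\in X$ from $s$ is obtained by replacing every coordinate $x_j>s_j$ by the symbol $*$. The* width *of $X$ is the maximum, over $s\in X$, of the number of distinct views from $s$.*

Passing to a subset does not increase the width.

**Lemma 10.** *For every $m$ there is a constant $c_m$ such that for every $N\ge1$ some $X\subset\mathbb N^m$ has $N$ points and width at most $c_mN^{1/\rho_m}$.*

*Proof.* For $m=1$ take $X=[N]$. For $m\ge2$ let $(a,b)$ be an optimal split and put $\tau=1/\rho_a+1/\rho_b\in(1,2]$. Then $1/\rho_m=\tau/(1+\tau)$. Let $u=\lceil N^{1/(1+\tau)}\rceil$ and $L=\lceil u^{\tau-1}\rceil$.

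By induction there are, for some $M$, sets $A\subseteq[M]^a$ and $B\subseteq[M]^b$ of $u$ points each, with widths at most $c_au^{1/\rho_a}$ and $c_bu^{1/\rho_b}$. Let $X$ be the union of the blocks

$$X_i=\big\{\big(x+iM\mathbf 1,\ y+(L-1-i)M\mathbf 1\big): x\in A,\ y\in B\big\},\qquad 0\le i<L.$$

Then $|X|=Lu^2\ge u^{1+\tau}\ge N$.

Let $s\in X_i$. In a block $X_{i'}$ with $i'<i$, the last $b$ coordinates are all replaced by $*$, so the block has at most $u$ views. The same holds for $i'>i$ with the first $a$ coordinates. A view in $X_i$ corresponds to a pair of views in $A$ and $B$. The width is therefore at most

$$(L-1)u+c_ac_bu^\tau\le(1+c_ac_b)u^\tau\le4(1+c_ac_b)N^{1/\rho_m}.$$

Any $N$ points of $X$ form the required set. $\square$

*Proof of Theorem 2.* By Lemma 10 there is a set $X\subseteq[M]^m$ of width at most $k$ with $n=\Omega(k^{\rho_m})$ points. Choose $\Gamma>4\alpha n+2$ and place $x\in X$ at $(\Gamma^{-x_1},\dots,\Gamma^{-x_m})$. Perturb each coordinate by at most $\Gamma^{-M-1}/2$ so that all $d_j$ are metrics.

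Fix $s\in X$ and let $R_j=\Gamma^{-s_j-1}$. Points with the same view from $s$ are $2R$-close. Clustering by views thus gives a solution with radii at most $2R$. By (1), any $\alpha$-approximation of it has radii at most $2\alpha nR$. So the pool meets the box with half-widths $2\alpha nR_j$ around the point $s$.

These $n$ boxes are pairwise disjoint. Indeed, let $s\ne s'$, and assume by symmetry that $s_j<s'_j$ for some $j$. Then $d_j(s,s')\ge(\Gamma-2)\Gamma^{-s_j-1}$, while the two half-widths sum to at most $4\alpha n\Gamma^{-s_j-1}$. Hence the pool has at least $n$ points. We used no restriction on the number or location of the approximating centers. $\square$

### A.2 Factors below two

*Proof of Proposition 6.* Let $V$ be the set of vectors in $\mathbb Z_{\ge0}^{m-1}$ with coordinate sum $k-1$, so $|V|=\binom{k+m-3}{m-2}$. The points are $c_v$ for $v\in V$, and $e_{j,i}$ for $j\in[m-1]$ and $i\in[k+1]$.

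For $j<m$, give $e_{j,i}$ the weight $w_j(e_{j,i})=2^{-i}$, and give all other points $w_j$-weight $2^{-k-1}$. Set $d_j(x,y)=\max\{w_j(x),w_j(y)\}$ for $x\ne y$. In $d_m$, the point $c_v$ has distance $1$ from all other $c_{v'}$ and from all $e_{j,i}$ with $i>v_j$. All remaining pairs have distance $2$.

For $v\in V$, make the $k-1$ points $e_{j,i}$ with $i\le v_j$ singletons and assign everything else to $c_v$. The radii are $2^{-v_j-1}$ for $j<m$ and $1$ for $j=m$.

Consider an approximation of this solution with factor below $2$. The same $k-1$ points must be centers that serve only themselves. So a single center serves all other points at $d_m$-distance below $2$. These points include $e_{1,k}$ and $e_{1,k+1}$, so the center is some $c_{v'}$. They also include every $e_{j,v_j+1}$, so $v'\le v$ and hence $v'=v$. Thus the pool contains every $c_v$. $\square$

## B Theoretical Part: Upper Bounds

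### B.1 Two objectives

We first treat solutions whose radii lie on well-separated scales.

**Lemma 11.** *Let $\Lambda\ge8$. Let $(C_t,\sigma_t)$, $t=1,\dots,T$, be solutions with radii at most $R^t=(R_1^t,R_2^t)$, where $R_1^{t+1}\ge\Lambda R_1^t$ and $R_2^t\ge\Lambda R_2^{t+1}$. In polynomial time we can find a set $S\subseteq\mathcal P$ with $|S|\le18k^{3/2}$ such that every $c\in C_t$ is $(8/\Lambda)R^t$-close to a point of $S$.*

*Proof.* For $j=1,2$ fix a farthest-first ordering of $\mathcal P$ under $d_j$. Let $N_j^t$ be its shortest prefix that has every point of $\mathcal P$ within distance $4R_j^t$. The points of $N_j^t$ are pairwise more than $4R_j^t$ apart. They lie in different clusters of solution $t$, so $|N_j^t|\le k$.

As $t$ increases, $N_1^t$ shrinks and $N_2^t$ grows. Group the indices by the value of $\lfloor(k+|N_2^t|-|N_1^t|)/\sqrt k\rfloor$. This gives at most $3\sqrt k$ intervals, which we call batches. It suffices to serve a batch $[s,e]$ with $6k$ points.

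We add $C_s\cup C_e$ to $S$ and may assume $s<e$. Both $N_1^s\setminus N_1^e$ and $N_2^e\setminus N_2^s$ have at most $\sqrt k$ points.

Call $y\in N_1^s$ *crowded* if another point of $N_1^s$ is within $d_1$-distance $2R_1^e$ of it. The points of $N_1^e$ are more than $4R_1^e$ apart. So a crowded point of $N_1^e$ has such a neighbor in $N_1^s\setminus N_1^e$, and no two points of $N_1^e$ share one. Hence at most $2\sqrt k$ points of $N_1^s$ are crowded. Define crowded points of $N_2^e$ symmetrically, using $d_2$-distance $2R_2^s$.

Let $\pi_1(p)$ be a $d_1$-nearest point to $p$ in $N_1^s$, and $\pi_2(p)$ a $d_2$-nearest point in $N_2^e$. For every pair of crowded points that occurs as $(\pi_1(p),\pi_2(p))$, add one such $p$ to $S$. These are at most $4k$ points.

Now let $c\in C_t$ with $s<t<e$, and put $c'=\sigma_e(c)$. Then

$$d_1(\pi_1(c),\pi_1(c'))\le8R_1^s+R_1^e\le2R_1^e.$$

If $\pi_1(c)$ is not crowded, then $\pi_1(c)=\pi_1(c')$, and $c$ is $(8R_1^s,R_2^e)$-close to $c'\in S$. Symmetrically, if $\pi_2(c)$ is not crowded, then $c$ is $(R_1^s,8R_2^e)$-close to $\sigma_s(c)\in S$. If both are crowded, then $c$ is $(8R_1^s,8R_2^e)$-close to the point added for this pair. Finally, $(8R_1^s,8R_2^e)\le(8/\Lambda)R^t$. $\square$

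*Proof of Theorem 3.* Put $\delta=\epsilon/15$ and $\Lambda=8w/\delta$. All costs are positive because $n>k$. For each solution, round both entries of $(g_1,g_2)$ up to integer powers of $1+\delta$. Keep one solution for each coordinatewise minimal rounded vector $R$. By (1), $R$ bounds its radii.

Sort the kept solutions by $R_1$. At each step $R_1$ grows and $R_2$ shrinks by a factor of at least $1+\delta$. Split the list by position modulo $\lceil\log_{1+\delta}\Lambda\rceil$, apply Lemma 11 to each sublist, and replace each center by its nearby point. The resulting pool has the stated size.

A center moves by at most $\delta R_j/w$ in $d_j$. So $g_j$ increases by at most $\delta R_j$. For $\mathsf{mean}$ this uses Minkowski's inequality. For $\mathsf{msr}$, note that merging clusters that receive the same center cannot increase the cost.

Including the rounding, we lose a factor of at most $(1+\delta)^2$ in $g_j$, and hence at most $(1+\delta)^4\le1+\epsilon$ in $f_j$. $\square$

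*Proof of Corollary 4.* For part 1, apply Theorem 3 to the $2$-approximate Pareto set of [3, Cor. 37].

For part 2, Theorem 3 applied to all solutions gives $O(k^{3/2})$. Rounding radii up to powers of $\alpha$ and keeping the minimal vectors leaves $O(\log\Delta)$ solutions, which gives $O(k\log\Delta)$. For the lower bound, use Example 1 with $\Gamma=2\alpha$, $u=\lfloor\sqrt{k/2}\rfloor$ and $L=\min\{u,\lfloor\log_\Gamma\Delta\rfloor\}$. Its spreads are $\Gamma^L\le\Delta$.

This instance has more than $k$ points unless $L=O(1)$. In that case the claimed bound is $\Omega(k)$. It follows from $k+1$ points with one pair at distance $1$ and all other pairs at distance $2\alpha$, in both metrics. $\square$

### B.2 Any fixed number of $k$-center objectives

Theorem 5 follows from an extremal statement.

**Lemma 12.** *Fix $m$ and $\gamma\in(0,1)$. Let $X$ be a finite linearly ordered set with $m$ metrics. Suppose every $p\in X$ has a vector $r(p)\in\mathbb R_{>0}^m$ such that*

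- *(I1) $\theta(X,(1-\gamma)r(p))\le k$, and*
- *(I2) no earlier point is $r(p)$-close to $p$.*

*Then $|X|=O(k^{\rho_m}\log^{5m}k)$.*

*Proof of Theorem 5.* Start with an empty sequence $X$ and scan all centers $c$ of all given solutions. Let $R$ be the radius vector of the current solution. If $c$ is not $(2+\epsilon)R$-close to a point of $X$, append it and set $r(c)=(2+\epsilon)R$.

Then (I2) holds by construction. The clusters of the solution are $2R$-small, so (I1) holds with $\gamma=\epsilon/(2+\epsilon)$. Lemma 12 bounds $|X|$. Replacing each center by a $(2+\epsilon)R$-close point of $X$ gives radii at most $(3+\epsilon)R$. $\square$

It remains to prove Lemma 12. Let $N=|X|\ge2$ and put

$$\Lambda=\max\{N,4m/\gamma\},\qquad\beta_\mu=1-2\mu/\Lambda,\qquad\ell=1+\ln N.$$

We first arrange that nearby points have equal radii.

**Lemma 13.** *There is a subset $X^*\subseteq X$ of size $\Omega(N/\ell^{3m})$, with new vectors $r(p)$, that satisfies (I2) and $\theta(X^*,\beta_mr(p))\le k$ for all $p\in X^*$. Moreover, for all $j$ and all $p,p'\in X^*$:*

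- *(I3) $r_j(p)$ and $r_j(p')$ are equal or differ by a factor of at least $\Lambda$;*
- *(I4) if $d_j(p,p')\le\min\{r_j(p),r_j(p')\}$, then $r_j(p)=r_j(p')$.*

*Proof.* Round all $r_j(p)$ down to integer powers of $1+\gamma/2$. This preserves (I2). It also gives the bound on $\theta$, because $(1-\gamma)(1+\gamma/2)\le1-\gamma/2\le\beta_m$. Classify the points by their $m$ exponents modulo $\lceil\log_{1+\gamma/2}\Lambda\rceil$ and keep a largest class. This gives (I3) and loses a factor $O(\ell^m)$.

We now establish (I4) for one $j$ at a time, losing a factor $O(\ell^2)$ each time. We only delete points and raise values $r_j(p)$ to other existing values of $r_j$. This preserves (I3), the bound on $\theta$, and (I4) for the other metrics. We must check (I2).

*The coloring.* Let $\tau_0<\tau_1<\cdots$ be the at most $N$ values of $r_j$. Join two points of the current set when their $d_j$-distance is at most $\tau_t$, and let $K_t(p)$ be the component of $p$ in this graph. These components grow with $t$, and $K_t(p)$ has $d_j$-diameter at most $N\tau_t$. For each $p$ define:

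- $t(p)$, the index with $r_j(p)=\tau_{t(p)}$;
- $\lambda(p)=\lfloor\log_2|K_{t(p)}(p)|\rfloor$;
- $[\mathrm{lo}(p),\mathrm{hi}(p)]$, the interval of indices $t$ with $\lfloor\log_2|K_t(p)|\rfloor=\lambda(p)$;
- $I(p)$, the smallest dyadic interval $\{i2^z,\dots,(i+1)2^z-1\}$ that contains $\mathrm{lo}(p)$ and $t(p)$.

Color $p$ by $(\lambda(p),|I(p)|)$. Keep a largest of the $O(\ell^2)$ color classes, and let $\lambda$ be its first entry. Raise $r_j(p)$ to $\tau_{t^*(p)}$, where

$$t^*(p)=\min\{\mathrm{hi}(p),\max I(p)\}\ge t(p).$$

Components continue to refer to the set before this deletion.

Suppose two kept points satisfy $d_j(p,p')\le\tau_{t^*(p)}$. Then $K_t(p)=K_t(p')$ for all $t\ge t^*(p)$. Since $t^*(p)\in[\mathrm{lo}(p),\mathrm{hi}(p)]$ and $\lambda(p)=\lambda(p')$, we get $\mathrm{hi}(p')=\mathrm{hi}(p)$ and $\mathrm{lo}(p')\le t^*(p)\le\max I(p)$. Dyadic intervals of equal length are equal or disjoint. Thus

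$$\mathrm{hi}(p')=\mathrm{hi}(p),\quad\text{and } I(p')\text{ equals } I(p)\text{ or lies entirely below it.}\tag{2}$$

*Property (I4).* Under the hypothesis of (I4) for the new radii, (2) holds in both directions. So $I(p)=I(p')$, and hence $t^*(p)=t^*(p')$.

*Property (I2).* It suffices to show that $d_j(p,p')\le\tau_{t^*(p)}$ implies $d_j(p,p')\le\tau_{t(p)}$. We may assume $t^*(p)>t(p)$, so $|I(p)|>1$. Let $h$ be the last index in the lower half of $I(p)$. Minimality of $I(p)$ gives $\mathrm{lo}(p)\le h<t(p)$. By (2) and the minimality of $I(p')$, we also have $\mathrm{lo}(p')\le h$.

So $K_h(p)$ and $K_h(p')$ each have at least $2^\lambda$ points. Both lie in $K_{t^*(p)}(p)$, which has fewer than $2^{\lambda+1}$ points. They therefore coincide, and by (I3),

$$d_j(p,p')\le N\tau_h\le\tau_{h+1}\le\tau_{t(p)}.\qquad\square$$

Let $J\subseteq[m]$ be nonempty and let $\kappa\ge1$ be real. Call $Y\subseteq X^*$ *$(J,\kappa)$-regular* if every $p\in Y$ satisfies two conditions:

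- no earlier point of $Y$ is $r(p)$-close to $p$ on $J$;
- $\theta_J(Y,\beta_{|J|}r(p))\le\kappa$.

**Lemma 14.** *There are constants $A_\mu$ such that every $(J,\kappa)$-regular set $Y$ with $|J|=\mu$ satisfies $|Y|\le A_\mu\ell^{2(\mu-1)}\kappa^{\rho_\mu}$.*

*Proof.* We use induction on $\mu$.

*Step 1: two reference points.* Color each pair $p<p'$ in $Y$ by the signs of $r_j(p')-r_j(p)$ for $j\in J$. There are at most $3^\mu$ colors. By Ramsey's theorem there is an $M=M(\mu)\geq3$ such that any $M$ points contain a monochromatic triple.

We may assume $|Y|\ge M$. Double counting gives at least $\binom{|Y|}3/\binom M3$ monochromatic triples. Averaging over their first and last points, we find $q<q'$ and a set $Z$ with $|Z|\ge|Y|/M^3$ such that $q<p<q'$ is monochromatic for every $p\in Z$. Put

$$T=\{j\in J:r_j(q)<r_j(q')\},\qquad U=\{j\in J:r_j(q)>r_j(q')\}.$$

For every $p\in Z$, monochromaticity and (I3) give

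$$r_j(q)\le r_j(p)\ \ (j\in J\setminus U),\qquad r_j(q')\le r_j(p)\ \ (j\in J\setminus T),\qquad r_j(q')\le\frac{r_j(p)}\Lambda\ \ (j\in U).$$

*Step 2: rows and columns.* By regularity at $q$, we can partition $Z$ into at most $\kappa$ *rows* that are $r(q)$-small on $J$. Likewise we partition $Z$ into at most $\kappa$ *columns* that are $r(q')$-small on $J$. Write $\mathrm{col}(p)$ for the column of $p$. The inequalities above have three consequences.

- (a) Let $p'<p$. If they share a row, they are $r(p)$-close on $J\setminus U$, and hence not on $U$. If they share a column, they are $r(p)$-close on $J\setminus T$, and hence not on $T$.
- (b) By (I4), points in one row have the same $r_j$ for all $j\in T$.
- (c) For every $p\in Z$, every column is $(r(p)/\Lambda)$-small on $U$.

If $U$ or $T$ is empty, then by (a) all rows or all columns are singletons. So $|Z|\le\kappa$ and we are done. This includes the base case $\mu=1$.

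Otherwise let $a=|T|$ and $b=|U|$, so $a+b\le\mu$. Put $\kappa_1=\kappa^{\rho_b/(\rho_a+\rho_b)}$ and $\kappa_2=\kappa/\kappa_1$. By the definition and monotonicity of $\rho$,

$$\kappa_1^{\rho_a}=\kappa_2^{\rho_b}=\kappa^{\rho_a\rho_b/(\rho_a+\rho_b)}\le\kappa^{\rho_\mu-1}.\tag{3}$$

Call $p\in Z$ *poor* if $\theta_T(\mathrm{col}(p),\beta_\mu r(p))\le\kappa_1$, and *rich* otherwise.

*Step 3: a column has few poor points.* By (a) and $\beta_\mu\le\beta_a$, the poor points of a column form a $(T,\kappa_1)$-regular set. By induction and (3), there are at most $A_a\ell^{2(a-1)}\kappa^{\rho_\mu-1}$ of them.

*Step 4: a row has few rich points.* Let $W$ be the set of rich points of a row. We claim that $W$ is $(U,\ell\kappa_2)$-regular. The first condition holds by (a).

For the second, fix $p\in W$. Partition $Y$ into at most $\kappa$ sets $Q_i$ that are $\beta_\mu r(p)$-small on $J$, and let

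$$W_i=\{y\in W:\mathrm{col}(y)\cap Q_i\ne\emptyset\}.$$

By (c) and the triangle inequality, $W_i$ is $(\beta_\mu+2/\Lambda)r(p)$-small on $U$. Since $b\le\mu-1$, it is $\beta_br(p)$-small on $U$.

By (b), every $y\in W$ has the same radii on $T$ as $p$. Since $y$ is rich, its column meets more than $\kappa_1$ of the sets $Q_i$. So $y$ lies in at least a $1/\kappa_2$ fraction of the sets $W_i$.

Choose $\lfloor\ell\kappa_2\rfloor>\kappa_2\ln N$ indices independently and uniformly. A given $y$ is missed with probability below $1/N$, so some choice covers $W$. This proves the claim. By induction, (3) and $\rho_b\le2$,

$$|W|\le A_b\ell^{2(b-1)}(\ell\kappa_2)^{\rho_b}\le A_b\ell^{2b}\kappa^{\rho_\mu-1}.$$

Summing over at most $\kappa$ columns and $\kappa$ rows gives

$$|Y|\le M^3|Z|\le M^3(A_a+A_b)\,\ell^{2(\mu-1)}\kappa^{\rho_\mu}.\qquad\square$$

*Proof of Lemma 12.* The set $X^*$ is $([m],k)$-regular. Lemmas 13 and 14 give $N=O(\ell^{5m}k^{\rho_m})$. This forces $\ell=O(\log k)$, and the bound follows. $\square$

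## C More Details on the Application

### C.1 The streaming algorithm

*Proof of Theorem 7, part 1.* Choose $\epsilon>0$ with $(1+\epsilon)^2\le\alpha$, and let $K=k(\lceil4\sqrt D/\epsilon\rceil+1)^{Dm}=O(k)$. For $t\in\mathbb Z^m$, consider the grid of half-open cells, anchored at the origin, with side $2^{t_j}$ in block $j$. Let $\nu_t(A)$ be the number of cells that a set $A$ meets. The *signature* of $A$ is the function $t\mapsto\min\{\nu_t(A),K+1\}$.

The algorithm maintains a set $S$. It inserts each arriving point, and then deletes points one at a time for as long as this is possible without changing the signature. This is a finite test, since the nested grids of one block induce at most $|S|$ different partitions of $S$.

The set $S$ always has the same signature as the set $\mathcal P$ of points read so far. Indeed, for each $t$ either both sets meet the same cells or both meet more than $K$ cells, and an insertion preserves this.

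*Size.* After the deletions, each $p\in S$ has a grid $t(p)$ in which it is alone in its cell and $\nu_{t(p)}(S)\le K+1$. Let $t^-$ and $t^+$ be the smallest and largest of all entries $t_j(p)$. For distinct $x,y\in S$ put $d'_j(x,y)=2^z$. Here $z$ is the least integer in $[t^-,t^+]$ for which $x$ and $y$ share a cell of side $2^z$ in block $j$, and $z=t^++1$ if there is none.

The $d'_j$ are ultrametrics. With $r_j(p)=\frac32\cdot2^{t_j(p)}$ and $\gamma=\frac13$, they satisfy (I1) with $K+1$ in place of $k$, and (I2) in any order. Lemma 12 bounds $|S|$.

*Accuracy.* Say that $C$ *covers $A$ at $R$* if each point of $A$ is $R$-close to a point of $C$. Suppose at most $k$ points cover $S$ at $R$. We claim that $S$ covers $\mathcal P$ at $\epsilon R$.

If $R_j>0$, choose $t_j$ with $\epsilon R_j/(2\sqrt D)<2^{t_j}\le\epsilon R_j/\sqrt D$. If $R_j=0$, choose $t_j$ so small that the grid separates all points of $\mathcal P$ that differ in block $j$. Then $\nu_t(S)\le K$. So $S$ meets every cell that $\mathcal P$ meets, which proves the claim.

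For every solution on $S$, with radius vector $R$, list $(1+\epsilon)R$ together with its centers. By the claim these centers cover $\mathcal P$ at $(1+\epsilon)R$. Conversely, take a solution on $\mathcal P$ with radius vector $R$. By the claim we can move its centers into $S$ and obtain a solution on $S$ with radii at most $(1+\epsilon)R$. So some listed vector is at most $(1+\epsilon)^2R$. $\square$

### C.2 The space lower bound

We reduce from the index problem. Alice holds a subset $Y$ of a known $N$-element set, and Bob holds an element $s$. After one message from Alice, Bob must decide whether $s\in Y$. Success probability $2/3$ requires $\Omega(N)$ bits [9].

*Proof of Theorem 7, part 2.* It suffices to treat $D=1$. By Lemma 10, take $X\subset\mathbb N^m$ of width at most $k$ with $N=\Theta(k^{\rho_m})$ points. Replacing coordinates by their ranks preserves the width, so we may assume $X\subseteq[N]^m$. Let $\Gamma$ be the least power of two above $2\alpha+1$, and place $x\in X$ at $(\Gamma^{-x_1},\dots,\Gamma^{-x_m})$.

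Alice feeds $Y\subseteq X$ to the algorithm and sends its memory state. Let $v\le k$ be the number of views of $X$ from $s$. Bob feeds $X\setminus\{s\}$ and the extra points $(i\Gamma,\dots,i\Gamma)$ for $i=1,\dots,k+1-v$. All coordinates are floating-point numbers with $O(\log k)$ bits. Put $R_j=\Gamma^{-s_j-1}$.

Suppose $s\notin Y$. No other point has the same view as $s$, so only $v-1$ views occur in the stream. Clustering by views and making the extra points singletons gives $k$ clusters with radii at most $R$. So the front contains a vector that is at most $\alpha R$.

Suppose $s\in Y$. Take one point of each view and all extra points. Any two of these $k+1$ points differ by at least $(\Gamma-1)R_j>2\alpha R_j$ in some coordinate $j$. So no solution has radii at most $\alpha R$, and the front contains no such vector.

Bob can therefore read off from the front whether $s\in Y$, and the memory state has $\Omega(N)=\Omega(k^{\rho_m})$ bits. $\square$
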